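# How Small a Hidden Covariate Can a Validity Test Detect? The Power Envelope under Normal Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MEM-V test of Kukush and Mandel looks for a hidden covariate in a linear errors-in-variables model by checking whether the error variance of the response exceeds a known bound. It detects an excess of order $n^{-1/2}$. We determine how far this can be improved when the errors and the hidden covariate are normal, the covariate errors have a known nonsingular covariance matrix, and the number of covariates is fixed. For i.i.d. true covariates, under moment and nondegeneracy conditions, we find the asymptotic power envelope at every covariate distribution. One test attains it without knowing that distribution, and this test keeps its level in finite samples. The rate $n^{-1/2}$ is not optimal in general. For a response measured without error, the smallest detectable excess has order $n^{-2/3}$ for one uniform covariate and $n^{-1}$ for a distribution with an atom. Every exponent between $1/2$ and $1$ occurs, and no distribution allows a rate faster than $n^{-1}$.

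## 1. INTRODUCTION

A regression may fail to fit because the instruments are imprecise or because a covariate has been left out. Kukush and Mandel [1] proposed to tell these causes apart by using the known precision of the instruments. In the model

$$y=c^Tx+e,\qquad w=x+\delta, \tag{1}$$

only $y$ and $w$ are observed, and the covariance matrix $S$ of $\delta$ is known. If the model is complete, the variance $\sigma^2$ of $e$ is at most a known value $\sigma_0^2$. An independent hidden covariate appears as an excess $\Delta=\sigma^2-\sigma_0^2$. Their MEM-V test is a Wald test for this excess.

The motivating example in [1] is Hooke's law with a badly measured force, and the situations listed there include a response measured without error. Both point to the case where $\sigma_0$ is small or zero. MEM-V still needs $\Delta$ of order $n^{-1/2}$ in that case, because its residuals are dominated by the errors in the covariates. Can another test do better, and by how much?

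We answer this question for normal errors, under conditions (i) and (ii) below. The best attainable power is a function of $\Delta\sqrt{n\mathcal I}$, with an explicit information $\mathcal I$. One term of $\mathcal I$ is what MEM-V uses. The other measures the non-normality of the true covariates, and it can diverge as $\sigma\to0$.

The closest earlier work is the theory of efficient conditional scores, due to Lindsay [2], Stefanski and Carroll [3], Bickel and Ritov [4] and van der Vaart [5]. Our decomposition of the data and the form of $\mathcal I$ come from that theory. For a fixed $\sigma_0>0$ and a fixed regular covariate distribution, we do not claim the information bound as new. That theory concerns root-$n$ neighborhoods of a fixed model. The present result covers every bounded sequence $\sigma_0\ge0$, and covariate distributions that may be discrete or change with $n$. To our knowledge, the envelope in this generality, its attainment with a finite-sample level, and the faster rates are new.

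Chesher [6] showed that a small measurement error distorts a regression through the derivative of the log density of the regressor. This is the effect we exploit. Gupta, Lee and Price [7] used the Fisher information of a smoothed density to describe location estimation for rough distributions. Specification tests under measurement error, such as [8–10], examine the form of the regression or variance function, which an independent hidden covariate leaves intact.

Section 2 gives the test and the main theorem. Section 3 evaluates the envelope for particular distributions, and Section 4 returns to Hooke's law. The proofs are in three appendices.

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|X\|=(E|X|^2)^{1/2}$. The standard normal distribution function is $\Phi$. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity.

## 2. POWER ENVELOPE FOR THE HYPOTHESIS ON THE ERROR VARIANCE

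### 2.1. Model and Conditions

We observe $z_i=(w_i,y_i)\in\mathbf R^d$, $i=1,\dots,n$, from (1), where $x_i\in\mathbf R^m$ and $d=m+1$. Given $\sigma_0\ge0$ and $0<\alpha<1$, we test

$$H_0:\ \sigma^2\le\sigma_0^2\qquad\text{against}\qquad H_1:\ \Delta=\sigma^2-\sigma_0^2>0 .$$

(i) The errors $e_i\sim N(0,\sigma^2)$ and $\delta_i\sim N(0,S)$ are all independent, $S$ is known and nonsingular, and $v:=\sigma^2+c^TSc>0$.

After a linear change of the covariates we take $S=I_m$, so that $|c|^2$ stands for $c^TSc$. Asymptotic statements need a second condition.

(ii) The $x_i$ are i.i.d. with a law $G$, called the *design*, and are independent of the errors. The dimension $m$ is fixed, while $G,c,\sigma,\sigma_0$ may depend on $n$. The numbers $\sigma,\sigma_0,|c|,1/|c|$, each moment $E|x|^j$, and the inverse of $M:=Exx^T$ remain bounded.

A test has *level* $\alpha$ if its rejection probability under (i) and $H_0$ is at most $\alpha$ for all $c$ and all nonrandom $x_1,\dots,x_n$. It has *asymptotic level* $\alpha$ if that probability is at most $\alpha+o(1)$ along every sequence satisfying (i), (ii) and $H_0$. The first property implies the second.

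Put $B(h)=\Phi(h+\Phi^{-1}(\alpha))$ and $r=y-c^Tw$. Under (i) and (ii), the variance estimator of [1], before truncation at zero, is $n^{-1}\sum r_i^2-|c|^2+O_P(1/n)$. Its estimated standard error is $v\sqrt{2/n}\,(1+o_P(1))$. Hence MEM-V has asymptotic level $\alpha$ and power

$$B\Big(\Delta\sqrt{n/(2v^2)}\Big)+o(1). \tag{2}$$

### 2.2. Information about the Error Variance

Define
$$T=w+cr/v,\qquad \Gamma=I_m-cc^T/v .$$
The noise $T-x$ is $N(0,\Gamma)$ and is uncorrelated with $r=e-c^T\delta$. Thus $r\sim N(0,v)$ is independent of $T$.

Let $x\sim G$ and $\sigma>0$. Then $T$ has a smooth positive density $f$. Put $s=-\nabla\log f(T)$. Tweedie's formula [11] and integration by parts give

$$\tilde x:=E[x\mid T]=T-\Gamma s,\qquad EsT^T=I_m,\qquad E\tilde xT^T=M. \tag{3}$$

Let $\lambda$ be the least squares coefficient of $c^Ts/v$ on $\tilde x$, and set

$$g=\frac{c^Ts}{v}-\lambda^T\tilde x,\qquad \mathcal I=\frac1{2v^2}+\frac{Eg^2}{v},\qquad h_n=\Delta\sqrt{n\mathcal I}. \tag{4}$$

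Since $s=\Gamma^{-1}E[T-x\mid T]$ and $\Gamma c=\sigma^2c/v$, Jensen's inequality yields

$$Eg^2\le E(c^Ts/v)^2\le \frac{|c|^2}{v\sigma^2}. \tag{5}$$

These objects can be expressed through the density $p$ of the observed $z$. Write $\psi=(\psi_w,\psi_y)=-\nabla\log p$. The map $z\mapsto(T,r)$ has Jacobian one, so

$$\psi_y=(r+c^Ts)/v,\qquad w-\psi_w=\tilde x. \tag{6}$$

Therefore $g$ is the value of the function $\psi_y-\lambda^T(w-\psi_w)$ at the point $z^0:=(T,c^TT)$.

### 2.3. The Shifted Residual Test

Fix a small $\varepsilon>0$ and put $L=n^\varepsilon$. The first $n_0=\lceil n/(2L)\rceil$ observations form a pilot sample. The other $n_1=n-n_0$ form the main sample.

*Step 1: estimate $g$.* Let $K$ be a smooth kernel supported in the unit ball of $\mathbf R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil1/\varepsilon\rceil$. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,1]$ and $H=1$ on $[2,\infty)$. For a scale $\tau>0$ define

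$$\hat p(z)=\frac{L^d}{n_0\tau}\sum_{i\le n_0}K\Big(L(w-w_i),\frac{L(y-y_i)}{\tau}\Big),\qquad \rho=\frac{L^{d+1}}{n_0\tau},\qquad \hat\psi=-H(\hat p/\rho)\frac{\nabla\hat p}{\hat p},$$

with $\hat\psi=0$ where $\hat p\le\rho$. Let $\hat J_\tau$ be the pilot average of $\hat\psi_y^2$. Among the scales $\tau=2^j\max(\sigma_0,n^{-1/2})$, $j\ge0$, select the first for which

$$n\tau^4(1+\hat J_\tau)\ge1. \tag{7}$$

At this scale, let $\hat\lambda$ be the least squares coefficient of $\hat\psi_y$ on $w-\hat\psi_w$ in the pilot sample, using a pseudo-inverse if necessary. Set $\hat g=\hat\psi_y-\hat\lambda^T(w-\hat\psi_w)$.

*Step 2: examine each candidate null model.* A candidate is a pair $\theta'=(c',\sigma'^2)$ with $0\le\sigma'\le\sigma_0$ and $v':=\sigma'^2+|c'|^2>0$. In the main sample compute

$$r_i'=y_i-c'^Tw_i,\qquad T_i'=w_i+c'r_i'/v',\qquad z_i'=(T_i',c'^TT_i'),\qquad g_i'=\hat g(z_i'),$$

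$$Q(\theta')=\frac1{v'}\sum_i(r_i'+v'g_i')^2,\qquad \nu=v'\sum_i g_i'^2 .$$

Let $\pi(\theta')$ be the upper tail probability at $Q(\theta')$ of the chi-square law with $n_1$ degrees of freedom and noncentrality $\nu$.

*Step 3: remove the nuisance parameters.* We use the device of Berger and Boos [12]. Let $\Pi'$ be the orthogonal projection onto the column space of the matrix with rows $T_i'^T$. Let $\mathcal C$ consist of the candidates for which
$$\Big|\sum_i r_i'^2/v'-n_1\Big|\qquad\text{and}\qquad |\Pi'r'|^2/v'$$
do not exceed the upper $\alpha/(2n)$ quantiles of $|\chi^2_{n_1}-n_1|$ and $\chi^2_m$, respectively. The decision rule is

$$\text{reject }H_0\text{ if }\ \pi(\theta')\le\alpha(1-1/n)\ \text{ for every }\theta'\in\mathcal C. \tag{8}$$

In particular, we reject when $\mathcal C$ is empty.

### 2.4. Main Result

**Theorem.** *Assume (i), and let $\varepsilon$ be smaller than a positive constant depending only on $m$.*

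1. *The test (8) has level $\alpha$ for every $n\ge2$.*
2. *Under (ii) and $H_1$, every test of asymptotic level $\alpha$ has power at most $B(h_n)+o(1)$.*
3. *Under (ii) and $H_1$, if $\liminf h_n>0$, the test (8) has power $B(h_n)+o(1)$.*
4. *Let $n$ and $m$ be arbitrary, and let $v_0:=\sigma_0^2+|c|^2>0$. Let the $x_i$ be i.i.d., independent of the errors, with finite second moments. Under $H_1$, every test of level $\alpha$ has power at most*
$$\alpha+\frac{\Delta}{v_0}\sqrt{\frac n8\Big(1+\frac{2|c|^2}{\sigma^2}\Big)} .$$

**Remark 1.** The competing test in Statement 2 may be built for the particular alternative $(c,\sigma,G)$. The test (8) uses only $S$, $\sigma_0$ and the data, so asymptotically nothing is lost by not knowing the design.

**Remark 2.** Since $\sigma^2\ge\Delta$, Statement 4 shows that for fixed $c\ne0$ no design makes an excess $\Delta=o(1/n)$ detectable.

**Remark 3.** In [1], the Gleser–Hwang effect [13] is said to rule out tests with a non-asymptotic level. With level understood as an upper bound on the Type I error, Statements 1 and 3 show that it does not. That effect concerns bounded confidence sets, and $\mathcal C$ is allowed to be unbounded.

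## 3. THE ENVELOPE FOR PARTICULAR DESIGNS

By (2) and (4), the optimal test multiplies the squared shift of MEM-V by $2v^2\mathcal I$. The next result gives the extreme values of this factor.

**Proposition 1.** *Let $c\ne0$, $\sigma>0$, and let $M$ be finite and nonsingular. Then*
$$1\le 2v^2\mathcal I\le 1+2|c|^2/\sigma^2 .$$
*The right-hand side is the supremum over finitely supported designs. Equality holds on the left if and only if $c^TM^{-1}x$ is centered normal and independent of the projection of $x$ onto $c^\perp$. For $m=1$ this means that $x$ is centered normal.*

The equality condition resembles the condition for non-identification found by Ben-Moshe [14].

Now fix $c\ne0$ and $G$ satisfying (ii), and let $\sigma_0$ be any bounded sequence. Call $\Delta_n^*$ a *detection boundary* if, for bounded $\Delta$, both of the following hold:

- when $\Delta/\Delta_n^*\to0$, every test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$;
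- when $\Delta/\Delta_n^*\to\infty$, the power of (8) tends to one.

**Proposition 2.** *Under (i) and (ii), with $c$ and $G$ fixed, the orders of $\mathcal I$ and the detection boundaries are those in Table 1.*

Table 1. Smallest detectable variance of a hidden covariate. MEM-V needs $n^{-1/2}$ in every row.

| | Design | $\mathcal I$ | $\Delta_n^*$ | $\Delta_n^*$ for $\sigma_0=0$ |
|---|---|---|---|---|
| a | has an atom | $\sigma^{-2}$ | $\sigma_0n^{-1/2}+n^{-1}$ | $n^{-1}$ |
| b | $m=1$, Beta$(b,b)$ on an interval, $0<b<2$ | $\sigma^{b-2}$ | $\sigma_0^{1-b/2}n^{-1/2}+n^{-2/(2+b)}$ | $n^{-2/(2+b)}$ |
| c | $m=2$, uniform on a convex polygon, with $c^Tx$ constant on no side | $\log(2+1/\sigma)$ | $[n\log(2+\min(n,1/\sigma_0))]^{-1/2}$ | $(n\log n)^{-1/2}$ |
| d | density with finite Fisher information | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |

Row b gives every exponent strictly between $1/2$ and $1$, and $b=1$ is the uniform law. Row c includes two independent uniform covariates with nonzero coefficients, the type of design simulated in [1].

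## 4. EXAMPLE: HOOKE'S LAW

Take $m=1$ and $\sigma_0=0$. The force is measured with noise and the extension exactly.

The rate $n^{-2/3}$ has a simple heuristic explanation. If the forces are uniform, a hidden covariate pushes about $n\sqrt\Delta$ extensions above the top of their true range. The residuals of these observations have a sum with mean of order $n\Delta$ and standard deviation of order $(n\sqrt\Delta)^{1/2}$. The mean dominates once $n\Delta^{3/2}$ is large. If a finite set of weights is used repeatedly, every observation is informative in this way, and the boundary becomes $1/n$.

In this setting the faster rates can be reached by a test whose level does not rely on normality. For $c'\ne0$ and $\sigma'=0$, reject if every $c'$ with
$$\Big|\sum_i y_ir_i'\Big|\le\Big(\frac{2c'^2}{\alpha}\sum_i y_i^2\Big)^{1/2}
\quad\text{satisfies}\quad
\sum_i g_i'r_i'>\Big(\frac{2c'^2}{\alpha}\sum_i g_i'^2\Big)^{1/2}. \tag{9}$$
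The sums run over the main sample.

**Proposition 3.** *Let $m=1$, $\sigma_0=0$ and $c\neq0$. The test (9) has level $\alpha$ for every $n\ge2$ whenever the $\delta_i$ are independent with mean zero and variance one. Under (i) and (ii), its power tends to one if $\Delta=O(n^{-1/2})$ and $h_n\to\infty$.*

## CONCLUSION

Under conditions (i) and (ii), the possible improvement on MEM-V is as follows:

- the optimal asymptotic power is $B(\Delta\sqrt{n\mathcal I})$, and one test with a finite-sample level attains it;
- MEM-V already uses all the information when the covariates are centered normal;
- the squared shift can be multiplied by at most $1+2c^TSc/\sigma^2$, and this factor is sharp;
- for an exactly measured response, the detection boundary ranges from $n^{-1/2}$ to $n^{-1}$ according to the design.

We have not found the envelope for non-normal errors, for non-normal hidden covariates, or for singular $S$, which includes models with an intercept. The tuning constants in Step 1 were chosen for the proof, and the power in moderate samples has not been studied.

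## APPENDIX 1: LEVEL AND POWER OF THE TEST

*Proof of Statement 1.* Under $H_0$ the true $\theta=(c,\sigma^2)$ is a candidate. Given the pilot sample and the $T_i$, the main-sample $r_i$ are i.i.d. $N(0,v)$. Hence $\pi(\theta)$ is uniform, and $P(\theta\notin\mathcal C)\le\alpha/n$. Rejection requires either $\theta\notin\mathcal C$ or $\pi(\theta)\le\alpha(1-1/n)$. ∎

From now on, assume (i), (ii) and $H_1$. The letter $C$ denotes constants independent of $n$.

**Lemma 1.** *Put $J=E\psi_y^2$. Then $\mathcal I\asymp J$, $|\lambda|\le C\sqrt{\mathcal I}$, and $(E\tilde x\tilde x^T)^{-1}$ is bounded. If $\liminf h_n>0$ and $\tau_*:=\max(\sigma_0,(n\mathcal I)^{-1/4})$, then*
$$C^{-1}n^{-1/2}\le\tau_*\le C\sigma,\qquad E\psi_y^4+Eg^4\le Cn^{3/4}\mathcal I^2. \tag{A1}$$

*Proof.* For a unit vector $a$, (3) gives $a^TMa=E[(a^T\tilde x)(a^TT)]\le C\|a^T\tilde x\|$. This bounds the inverse. Also $EgT=c/v-M\lambda$, so $|\lambda|\le C(1+\|g\|)$. Consequently $\|g\|\le\|c^Ts/v\|\le C(1+\|g\|)$. Since $J=1/v+\|c^Ts/v\|^2$, we get $\mathcal I\asymp J$.

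If $\liminf h_n>0$, then $\sigma^2\ge\Delta\ge C^{-1}(n\mathcal I)^{-1/2}$. By (5), $\mathcal I\le C/\sigma^2$. Together these give $\mathcal I\le Cn$ and the bounds on $\tau_*$. Finally, $\psi_y=E[e\mid z]/\sigma^2$, so
$$E\psi_y^4\le\|\psi_y\|\,\|\psi_y^3\|\le C\sqrt{\mathcal I}\,\sigma^{-3}\le C\sqrt{\mathcal I}\,(n\mathcal I)^{3/4}.$$
The bound for $g=\psi_y-r/v-\lambda^T\tilde x$ follows. ∎

For the rest of this appendix, suppose $\liminf h_n>0$. We write $X\lesssim Y$ if $X\le CL^jY$ with an exponent $j$ depending only on $m$. For random $X$ this is required with probability tending to one. Thus $E|X|\lesssim Y$ implies $|X|\lesssim Y$, by Markov's inequality. Only finitely many exponents occur, and we choose $\varepsilon$ so that $L^j=o(n^{1/8})$ for all of them.

We often truncate at $L$. A variable with bounded moments of all orders exceeds $L$ with probability smaller than any power of $1/n$.

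For a scale $\tau$, put $D=(\nabla_w,\tau\partial_y)$. This is the gradient in the *rescaled coordinates* $(w,y/\tau)$.

**Lemma 2.** *Let $0<\tau\le C\sigma$, and let $\beta$ be a multi-index. If $\beta\ne0$, then $D^\beta\log p(z)$ has bounded moments of all orders. Moreover,*
$$|D^\beta p|\le Cp\Big(1+\log\frac1{\sigma p}\Big)^{|\beta|/2},\qquad \|D^\beta\psi_y(z)\|\le n^{o(1)}\sqrt{\mathcal I}. \tag{A2}$$

*Proof.* Put $\xi=(\delta,e/\sigma)$. Differentiation under the integral over $G$ gives $D^\beta p/p=E[P_\beta(\xi)\mid z]$, where $P_\beta$ is a polynomial of degree $|\beta|$ with bounded coefficients. These ratios have bounded moments, and $D^\beta\log p$ is a polynomial in such ratios. Bayes' formula gives
$$E[e^{|\xi|^2/2}\mid z]=(2\pi)^{-d/2}/(\sigma p).$$
This implies the first bound in (A2), by the argument of Jiang and Zhang [15].

For the second bound it suffices to take $\tau=\sigma$. Let $a_j=\max_{|\beta|\le j}\|D^\beta(\sigma\psi_y)\|$. By Lemma 1, $C^{-1}n^{-1/2}\le a_0\le a_j\le C_j$. For $F=D^\beta(\sigma\psi_y)$ with $|\beta|\le j$, integration by parts gives
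$$E(D_lF)^2=-E\big[F\,(D_l^2F+D_lF\,D_l\log p)\big].$$
All moments are bounded, so Hölder's inequality gives $\|D_lF\,D_l\log p\|\le C_ta_{j+1}^{1-t}$ for every $t\in(0,1)$. Hence $a_{j+1}^2\le n^{o(1)}a_ja_{j+2}$.

Every subsequence has a further subsequence on which all the limits $b_j=\lim(-\log a_j/\log n)$ exist. The sequence $(b_j)$ is concave, nonincreasing and nonnegative, and is therefore constant. Thus $a_j\le n^{o(1)}a_0$, and $a_0\asymp\sigma\sqrt{\mathcal I}$. ∎

By (6), $\psi(z)-\psi(z^0)=(r/v)(-c,1)$, and the derivatives of $\psi$ agree at $z$ and $z^0$. The moment bounds of Lemma 2 therefore also hold at $z^0$. Note also that $p(z^0)\ge p(z)$.

**Lemma 3.** *With probability tending to one, the selected scale satisfies $\tau\asymp\tau_*$, and*
$$\|\hat g(z^0)-g\|\lesssim n^{-1/8}\sqrt{\mathcal I},\qquad \|D^\beta\hat g(z^0)\|\lesssim\sqrt{\mathcal I},\qquad \sup_z\frac{|D^\beta\hat g(z)|}{1+|z|}\lesssim\frac1\tau \tag{A3}$$
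*for $|\beta|\le4$. The norms refer to a new observation, with the pilot sample held fixed.*

*Proof.* Consider the $O(\log n)$ grid values $\tau\le C_0\tau_*$, where $C_0$ is a large constant.

*The density.* Put $p_+=\max(p,\rho)$. For large $n$ we have $\sigma\rho\ge1/n$. Hence $p_+\le n\rho$ and, by (A2),
$$|D^\beta p|\le C(\log n)^{|\beta|/2}p_+ .$$
In particular, $p_+$ varies by at most a factor of two over a kernel window. Taylor's formula and the vanishing moments of $K$ bound the bias of $D^\beta\hat p$ by $p_+/n\le n^{-1/2}\sqrt{\rho p_+}$.

The summands of $D^\beta\hat p$ are bounded by $CL^{|\beta|-1}\rho$, and their total variance is at most $CL^{2|\beta|-1}\rho p_+$. Apply Bernstein's inequality on a polynomially fine net of the ball $|z|\le2L$. The failure probability at each point is at most $2\exp(-L^{1/3}/C)$, and all Lipschitz constants are polynomial in $n$. So, with probability tending to one,
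$$|D^\beta\hat p-D^\beta p|\le L^{|\beta|-1/3}\sqrt{\rho p_+}\qquad(|z|\le2L,\ |\beta|\le5) \tag{A4}$$
for all the scales considered. We may also assume that all pilot observations have norm at most $L$, so that $\hat p=0$ outside this ball.

*The score.* Where $\hat p\ge\rho$, (A4) gives $\hat p\asymp p_+$ and $|D^\beta\hat p|\le CL^{|\beta|}p_+$. By the chain rule, everywhere,
$$|D^\beta\hat\psi_w|+\tau|D^\beta\hat\psi_y|\le CL^5\qquad(|\beta|\le4). \tag{A5}$$

Let $\mathcal B=\{z:|z|\le L,\ |z^0|\le L,\ p(z)\ge3\rho\}$. For $z\in\mathcal B$, the cutoff equals one near both $z$ and $z^0$. At both points, (A4) bounds the error
$$|D^\beta(\hat\psi_w-\psi_w)|+\tau|D^\beta(\hat\psi_y-\psi_y)|,\qquad|\beta|\le4, \tag{A6}$$
by $CL^5\sqrt{\rho/p(z)}$. Off $\mathcal B$, bound (A6) by (A5) plus the corresponding derivatives of $\psi$, which have bounded moments.

Integration over the ball $|z|\le L$ and truncation give $E[1_{\mathcal B}\,\rho/p]+P(\mathcal B^c)\lesssim\rho$. Thus there is a nonrandom function $R_\tau(z)$ that bounds (A6) at both $z$ and $z^0$ and satisfies
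$$ER_\tau^2\lesssim 1/(n\tau). \tag{A7}$$
By Markov's inequality and a union bound, the pilot averages of $R_\tau^2$ satisfy the same bound for all the scales.

*The selected scale.* If $\sigma_0\ge n^{-1/4}$, rule (7) selects $\tau=\sigma_0\asymp\tau_*$. Otherwise $\tau_*\le Cn^{-1/4}$. By (A1), the pilot average of $\psi_y^2$ is $J(1+o_P(1))$. By (A7), $n\tau^4$ times the pilot average of $(\hat\psi_y-\psi_y)^2$ is $\lesssim\tau$, and so tends to zero. Hence
$$C^{-1}n\tau^4\mathcal I-o_P(1)\le n\tau^4(1+\hat J_\tau)\le Cn\tau^4\mathcal I+o_P(1),$$
uniformly over the scales and with $C$ independent of $C_0$. For large $C_0$, the rule stops at $\tau\asymp\tau_*$.

*The function $\hat g$.* At this scale, (A7) shows that the root mean square errors of $D^\beta\hat\psi_w$ are $\lesssim n^{-1/4}$. Those of $D^\beta\hat\psi_y$ are
$$\lesssim(n\tau^3)^{-1/2}\le Cn^{-1/8}\sqrt{\mathcal I}.$$
Since $E\tilde xr=0$, we have $\lambda=(E\tilde x\tilde x^T)^{-1}E\tilde x\psi_y$. These error bounds, Lemma 1, and Chebyshev's inequality for the pilot averages of $\tilde x\tilde x^T$ and $\tilde x\psi_y$ give $|\hat\lambda-\lambda|\lesssim n^{-1/8}\sqrt{\mathcal I}$. The first bound in (A3) follows. The second follows from (A2), (A5) and the same error bounds. The third follows from (A5) and $|\hat\lambda|\le C\sqrt{\mathcal I}\le C/\tau$. ∎

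For a candidate $\theta'$, put
$$\gamma=c'-c,\quad \Delta'=\sigma^2-\sigma'^2,\quad k=(-c,\sigma^2),\quad k'=(-c',\sigma'^2),$$
$$\kappa=1+c^T\gamma/v,\qquad \omega=v-\Delta'+c^T\gamma,\qquad \mu=\Gamma\gamma+\Delta'c/v .$$
Regard $r$ and $T$ as linear functions on $\mathbf R^d$. Direct substitution gives

$$z=z^0+kr/v=z'+k'r'/v',\quad r'=\kappa r-\gamma^TT,\quad r(k')=\omega,\quad T(k')=-\mu, \tag{A8}$$

$$v'=v-\Delta'+2c^T\gamma+|\gamma|^2,\qquad Er'^2=v'+\Delta'+\gamma^TM\gamma, \tag{A9}$$

$$\mu^Ts-\gamma^TT=\Delta'c^Ts/v-\gamma^T\tilde x. \tag{A10}$$

Let $\zeta=L/\sqrt n$, and let $\Theta$ be the set of candidates with $|\gamma|\le\zeta$ and $\Delta'\le\zeta$. Every candidate has $\Delta\le\Delta'\le\sigma^2$. A bar denotes an average over the main sample.

**Lemma 4.** *With probability tending to one, $\mathcal C\subset\Theta$. Uniformly on $\Theta$,*
$$\overline{r'^2}-v'=\overline{r^2}-v+\Delta'+O_P(\zeta^2), \tag{A11}$$
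$$\overline{r'g'}=\overline{rg}+\Delta'Eg^2+o_P(\mathcal I\Delta'),\qquad \overline{g'^2}=Eg^2+o_P(\mathcal I). \tag{A12}$$

*Proof.* Put $t_n=(\log n)/\sqrt n$. With probability tending to one, $\overline{zz^T}=Ezz^T+O(t_n)$. The first constraint defining $\mathcal C$ gives $\overline{r'^2}/v'=1+O(t_n)$. By (A9),
$$\Delta'+\gamma^TM\gamma\le C(1+|\gamma|^2)t_n .$$
Thus $\Delta'=O(t_n)$ and $\gamma=o(1)$. The second constraint now gives $\overline{T'r'}=O(t_n)$. On the other hand, $Ewr'=-M\gamma-c'$, so $\overline{T'r'}=-M\gamma+O(t_n)$. Hence $|\gamma|=O(t_n)$, which proves the inclusion.

Formula (A11) follows from $r'=r-\gamma^Tw$, (A9), and $\overline{wr}=-c+O_P(n^{-1/2})$.

For (A12), condition on a pilot sample satisfying Lemma 3. Call a term *negligible* if it is $o_P(\mathcal I\Delta')$ uniformly on $\Theta$. Since $\mathcal I\Delta'\ge h_n\sqrt{\mathcal I/n}$, every term of order $o_P(\sqrt{\mathcal I/n})$ is negligible.

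*The displacement.* By (A8),
$$z'-z^0=ar+k'\gamma^TT/v',\qquad a:=k/v-\kappa k'/v'.$$
Here $a_w=O(\zeta)$ and $a_y=\Delta'/v+\sigma'^2O(\zeta)$. Also $\sigma'\le\sigma_0\le\tau$. In the rescaled coordinates, therefore, $k'$ is bounded and $a=O(\eta)$, where $\eta:=\zeta+\Delta'/\tau$. We have
$$\eta\lesssim n^{-1/8},\qquad \eta^2\lesssim\Delta'\sqrt{\mathcal I},\qquad \eta/\tau\lesssim\sqrt{\mathcal I}. \tag{A13}$$
The first bound uses $\Delta'\le\min(\sigma^2,\zeta)\le\sigma^{1/2}\zeta^{3/4}$ and $1/\tau\le C(n\mathcal I)^{1/4}\le Cn^{1/4}\sigma^{-1/2}$. The other two use $\Delta'/\tau^2\le CL\sqrt{\mathcal I}$, $\tau\ge n^{-1/2}$ and $\Delta'\sqrt{\mathcal I}\ge h_n/\sqrt n$. The first bound shows that $k$ is also bounded in the rescaled coordinates.

*The expansion.* In $\overline{r'g'}$, expand $\hat g(z')$ about $z^0$ to third order. Each term is a coefficient depending on $\theta'$ times an average of the form
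$$\overline{D^\beta\hat g(z^0)\times(\text{a monomial in }r,T)}.$$
There are finitely many such averages, and they do not depend on $\theta'$. By (A3) and truncation, each has expectation $\lesssim\sqrt{\mathcal I}$ in absolute value and standard deviation $\lesssim\sqrt{\mathcal I/n}$. The expectation vanishes if the monomial is odd in $r$.

- The third-order terms and the remainder are $\lesssim\eta^3\sqrt{\mathcal I}+\eta^4/\tau\lesssim\eta\,\mathcal I\Delta'$, by (A13). They are negligible.
- At second order, the term with $r^3$ is centered and has coefficient $O(\eta^2)$. The others have coefficients $O(\zeta\eta)$. All are negligible.
- At first order, every term except $\kappa a^T\overline{r^2\nabla\hat g}$ either is centered with coefficient $O(\zeta)$ or has coefficient $O(\zeta^2)$. These are negligible.
- At order zero we have $\kappa\,\overline{r\hat g}-\gamma^T\overline{T\hat g}$. By (A3), $\kappa\,\overline{r\hat g}-\overline{rg}$ is negligible.

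The two remaining averages have coefficients $O(\eta)$ in the rescaled coordinates, so they may be replaced by their expectations. Up to negligible terms,
$$\overline{r'g'}=\overline{rg}-\gamma^TE[T\hat g]+\kappa v\,a^TE\nabla\hat g, \tag{A14}$$
where $\hat g$ and its gradient are evaluated at $z^0$.

*The drift.* By (A8), $a=(t,c^Tt)+k\,r(a)/v$, where
$$t=\kappa\mu/v',\qquad r(a)=1-\frac{\kappa\omega}{v'}=\frac{v|\gamma|^2+\Delta'c^T\gamma-(c^T\gamma)^2}{vv'}=O(\zeta^2).$$
The part along $k$ is negligible. For the other part, integration by parts in $T$ gives $E[(t,c^Tt)^T\nabla\hat g]=t^TE[s\hat g]$.

Now $\kappa^2v/v'=1+O(\zeta)$. Also $\|\mu^Ts\|\le C(\zeta+\Delta'\sqrt{\mathcal I})$, because $\|\Gamma s\|\le C$. So by (A10), the last two terms of (A14) equal
$$E\big[\hat g\,(\Delta'c^Ts/v-\gamma^T\tilde x)\big]$$
up to a negligible term. Replacing $\hat g$ by $g$ costs $\lesssim n^{-1/8}\sqrt{\mathcal I}\,(\zeta+\Delta'\sqrt{\mathcal I})$, which is negligible. Since $Eg\tilde x=0$, the result is $\Delta'Eg^2$.

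Finally, the same Taylor expansion shows that the empirical root mean square of $g'-\hat g(z^0)$ is $\lesssim\eta\sqrt{\mathcal I}$. Together with (A3) and the fourth moment bound in (A1), this proves the second part of (A12). ∎

*Proof of Statement 3.* Put $u=(r^2-v)/(2v)+rg$. Then $Eu=0$ and $Eu^2=v^2\mathcal I$. By (A1) and Lyapunov's theorem, $Z_n:=\sqrt{n_1}\,\bar u/(v\sqrt{\mathcal I})$ tends in law to $N(0,1)$. Lemma 4 gives, uniformly on $\Theta$,

$$\frac{Q(\theta')-n_1-\nu}{\sqrt{2n_1+4\nu}}=Z_n+\Delta'\sqrt{n\mathcal I}\,(1+o_P(1)). \tag{A15}$$

As $n_1\to\infty$, the standardized noncentral chi-square law tends to $N(0,1)$ uniformly in $\nu$. Since $\Delta'\ge\Delta$ and $P(\mathcal C\subset\Theta)\to1$, the power of (8) is at least $B(h_n)-o(1)$. The reverse inequality follows from Statement 1 and from Statement 2, proved next. ∎

## APPENDIX 2: BOUNDS FOR ARBITRARY TESTS

Let $P$ be the law of one observation under the alternative, and take a candidate with $\sigma'=\sigma_0$. Let $P'$ be the law under which $T'$ has the same distribution as under $P$, while $r'$ is an independent $N(0,v')$ variable.

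*The law $P'$ satisfies $H_0$.* Write $e=e_0+e_1$, with independent centered normal terms of variances $\sigma_0^2$ and $\Delta$. Under $P$,
$$T'=x'+\delta+\frac{c'(e_0-c'^T\delta)}{v'},\qquad x':=x+\frac{c'(e_1-\gamma^Tx)}{v'},$$
and $x'$ is independent of $(e_0,\delta)$. By Section 2.2, $P'$ is the law of model (1) with coefficient $c'$, variance $\sigma_0^2$ and covariate $x'$.

*The divergence.* Suppose $\omega>0$, and put $A=I_m-c'\gamma^T/v'$, so that $\det A=\omega/v'$. The linear function $T'$ equals $AT$ where $r=0$, and it vanishes at $z=k'$. By (A8),
$$T'=A(T+\mu r/\omega).$$

Let $\operatorname{Ent}$ denote differential entropy. For a vector $a$ and an independent $N\sim N(0,1)$, de Bruijn's identity [16] states that
$$\frac{d}{dt}\operatorname{Ent}(T+\sqrt t\,aN)=\tfrac12E(a^Ts_t)^2,\qquad s_t=E[s\mid T+\sqrt t\,aN].$$
By Jensen's inequality the right-hand side is at most $\frac12E(a^Ts)^2$. Take $a=\mu/\omega$ and integrate over $0\le t\le v$. This gives
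$$\operatorname{Ent}(T')-\operatorname{Ent}(T)\le\log\frac{\omega}{v'}+\frac{v}{2\omega^2}E(\mu^Ts)^2 .$$

Both maps $z\mapsto(T,r)$ and $z\mapsto(T',r')$ have Jacobian one. Hence the Kullback–Leibler divergence is
$$\mathrm{KL}(P\|P')=\operatorname{Ent}(T')-\operatorname{Ent}(T)+\frac12\log\frac{v'}v+\frac{Er'^2}{2v'}-\frac12 .$$
Using (A9), we obtain
$$\mathrm{KL}(P\|P')\le\frac12\log\frac{\omega^2}{vv'}+\frac{\Delta+\gamma^TM\gamma}{2v'}+\frac{v}{2\omega^2}E(\mu^Ts)^2. \tag{A16}$$
This derivation needs only finite second moments of $x$.

*Proof of Statement 4.* Take $\gamma=0$, so that $\omega=v'=v_0$ and $\mu=\Delta c/v$. By (5) and the inequality $t-\log(1+t)\le t^2/2$ for $t\ge0$,
$$\mathrm{KL}(P\|P')\le\frac{\Delta^2}{4v_0^2}\Big(1+\frac{2|c|^2}{\sigma^2}\Big).$$
Apply Pinsker's inequality to the $n$-fold products. ∎

*Proof of Statement 2.* Passing to a subsequence, assume $h_n\to h$. The case $h=\infty$ is trivial, so let $h<\infty$, and take $\gamma=\Delta\lambda$. By Lemma 1, $\Delta$, $|\gamma|$ and $\|\mu^Ts\|$ are $O(n^{-1/2})$. In particular, the null sequence $P'$ satisfies (i) and (ii).

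Expanding (A16) to second order gives
$$\mathrm{KL}(P\|P')\le\frac{\Delta^2}{4v^2}+\frac1{2v}\Big[E(\mu^Ts)^2-\frac{2\Delta c^T\gamma}{v}+\gamma^T(M-\Gamma)\gamma\Big]+O(n^{-3/2}).$$
By (3) and $ETT^T=M+\Gamma$, the bracket equals $E(\mu^Ts-\gamma^TT)^2$. By (A10), this is $\Delta^2Eg^2$. Therefore
$$n\,\mathrm{KL}(P\|P')\le h^2/2+o(1). \tag{A17}$$
If $h=0$, Pinsker's inequality finishes the proof.

Let $h>0$, and put $V_n=\Phi^{-1}(1-\pi(\theta'))$. Under $P'$ this statistic is exactly $N(0,1)$, by the proof of Statement 1. Under $P$ it tends in law to $N(h,1)$, by (A15).

Let $\phi_n\in[0,1]$ be any test of asymptotic level $\alpha$. Along a further subsequence, the laws of $(V_n,\phi_n)$ under the two models converge to laws $\mathsf P$ and $\mathsf P'$ of a pair $(V,\phi)$. Divergence does not increase under mappings and is lower semicontinuous under weak convergence. So (A17) gives $\mathrm{KL}(\mathsf P\|\mathsf P')\le h^2/2$.

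Define a probability measure by $d\mathsf Q=e^{hV-h^2/2}d\mathsf P'$. Since $E_{\mathsf P}V=h$,
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathrm{KL}(\mathsf P\|\mathsf P')-h^2/2\le0 .$$
Thus $\mathsf P=\mathsf Q$. As $E_{\mathsf P'}\phi\le\alpha$, the Neyman–Pearson lemma gives $E_{\mathsf P}\phi\le B(h)$. ∎

## APPENDIX 3: PROOFS FOR THE EXAMPLES

*Proof of Proposition 1.* The inequalities follow from (4) and (5). For sharpness, take $x=tx^*$, where $x^*$ has finite support and a nonsingular second moment matrix, and let $t\to\infty$. The support point nearest to $T$ differs from $x$ with probability exponentially small in $t^2$, so $\|\tilde x-x\|\to0$. Hence $\|s-\Gamma^{-1}(T-x)\|\to0$. Since $T-x$ is centered and independent of $x$, we get $Eg^2\to|c|^2/(v\sigma^2)$.

Let $\varphi$ be the characteristic function of $x$. Multiply $c^Ts/v-\lambda^T\tilde x$ by $e^{it^TT}$ and take expectations. This shows that $g=0$ if and only if, for some $\lambda$,
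$$\lambda^T\nabla\varphi(t)=-(c^Tt/v)\varphi(t)\qquad\text{for all }t\in\mathbf R^m .$$
Differentiation at zero forces $\lambda=M^{-1}c/v$. The equation is then equivalent to
$$\varphi(t_0+aM^{-1}c)=\varphi(t_0)\exp(-a^2c^TM^{-1}c/2)\qquad(t_0\perp c,\ a\in\mathbf R),$$
which is the stated condition. ∎

*Proof of Proposition 2.* By Lemma 1 it suffices to find the order of $J$. By (5), only $\sigma\to0$ needs attention. For smooth $F$ with $F$ and $F'$ bounded, integration by parts gives
$$J\ge (EF'(y))^2/EF(y)^2. \tag{A18}$$
We also use three standard properties of the functional $\int q'^2/q$. It is subadditive. It does not increase under convolution with a probability law. For the convolution of a measure of mass $\ell$ with $N(0,t)$, it is at most $\ell/t$.

(a) Let $t_0$ be an atom of $c^Tx$. Take $F(y)=F_0((y-t_0)/\sigma)$ with $F_0(t)=te^{-t^2}$. By dominated convergence, $\sigma EF'(y)\to P(c^Tx=t_0)\,E[NF_0(N)]>0$. So $J\ge C^{-1}\sigma^{-2}$. The upper bound follows from (5).

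(b) Let $t_0$ be the right endpoint of the range of $cx$, and take $F(y)=H((y-t_0)/\sigma)$. Then $EF^2\le P(y>t_0)\le C\sigma^b$ and $\sigma EF'\ge C^{-1}\sigma^b$. So (A18) gives $J\ge C^{-1}\sigma^{b-2}$.

For the upper bound, write the density $q$ of $x$ as $q\vartheta^2+q(1-\vartheta^2)$. Here $\vartheta$ is a smooth cutoff that vanishes within distance $\sigma$ of the endpoints, equals one beyond distance $2\sigma$, and satisfies $|\vartheta'|\le C/\sigma$. Recall that $T=x+N(0,\sigma^2/v)$. The first piece contributes to $Es^2$ at most
$$2\int\vartheta^2q'^2/q+8\int q\vartheta'^2\le C\sigma^{b-2}.$$
The second piece has mass $O(\sigma^b)$ and so contributes $O(\sigma^{b-2})$.

(c) The density $q$ of $c^Tx$ is continuous and piecewise linear. On its support $[t_1,t_2]$ it is comparable to the distance from the endpoints. For $\sigma\le y-t_1\le C^{-1}$, the density of $y$ is at most $C(y-t_1)$ and its derivative is at least $C^{-1}$. The Fisher information of $y$ is therefore at least $C^{-1}\log(1/\sigma)$, and $J$ is no smaller.

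The joint density $q(w,t)$ of $(w,c^Tx)$ is a constant times the integral of $e^{-|w-x|^2/2}$ along the chord $c^Tx=t$. It is Lipschitz in $t$, and on $[t_1,t_2]$,
$$|\partial_tq(w,t)|\le Ce^{C|w|-|w|^2/2},\qquad q(w,t)\ge C^{-1}e^{-C|w|-|w|^2/2}q(t).$$
The density $p(w,\cdot)$ is the convolution of $q(w,\cdot)$ with $N(0,\sigma^2)$. Apply the splitting from (b) for each $w$, and integrate over $w$. This gives
$$J\le C+C\int_{t_1+\sigma}^{t_2-\sigma}\frac{dt}{q(t)}\le C\log(1/\sigma).$$

(d) Convolution does not increase Fisher information, so $\|s\|$ is bounded.

The boundaries follow from Statements 2 and 3 by substituting $\sigma^2=\sigma_0^2+\Delta$ in $h_n^2=n\Delta^2\mathcal I$. In row b, and in row a with $b=0$, this gives $h_n^2\asymp\min(n\Delta^2\sigma_0^{b-2},\,n\Delta^{1+b/2})$. In row c it gives $h_n^2\asymp n\Delta^2\min\{\log(2+1/\sigma_0),\log(2+1/\Delta)\}$. ∎

*Proof of Proposition 3.* When $m=1$ and $\sigma'=0$, we have $z_i'=(y_i/c',y_i)$. Under $H_0$, condition on the $x_i$ and the pilot sample, and take $c'=c$. Then $y_i$ and $g_i'$ are constants and $r_i'=-c\delta_i$. By Chebyshev's inequality, the first inequality in (9) fails with probability at most $\alpha/2$, and the second holds with probability at most $\alpha/2$. This proves the level.

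Under the stated alternatives, the first inequality gives $\overline{y^2}/c'-\overline{yw}=O_P(n^{-1/2})$. Hence $c'-c=O_P(n^{-1/2})$, uniformly over the retained $c'$. With probability tending to one, all of them lie in $\Theta$. The assumptions also force $\mathcal I\to\infty$, so $Eg^2/(v\mathcal I)\to1$. By (A12),
$$\frac{\sum g_i'r_i'}{|c'|(\sum g_i'^2)^{1/2}}=h_n(1+o_P(1))+O_P(1)\to\infty$$
in probability, uniformly over these $c'$. The test therefore rejects with probability tending to one. ∎
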